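# One-sided distancing: the optimal margin for safely explaining linear models with an intercept

Claude

*Autonomous unpublished manuscript*

## Abstract

An organization that explains its classifier through labeled examples also helps applicants to game it. Margin-distancing (Yan and Zhang, 2022) responds by withholding the examples near the decision boundary. We determine how far this can be improved for linear models with an intercept. For features on a high-dimensional sphere and a small manipulation radius $r$, the smallest margin of any safe explanation set is $(2+o(1))r$, for every fixed tolerance $\kappa<1/2$. It is attained by withholding examples on only one side of the boundary. When $r$ has order $d^{-1/2}$ in dimension $d$ and both classes have constant mass, this rule releases a constant fraction of all examples, whereas margin-distancing can release only an exponentially small fraction. For arbitrary bounded sets of examples, a mirrored version of the rule is safe with margin $O(r/\kappa)$ in every dimension.

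## 1 INTRODUCTION

Labeled examples are a simple way to tell people how an automated decision is made. A lender, for instance, can publish profiles that its model accepts and profiles that it rejects. The same examples let a rejected applicant estimate which small misreport would be accepted.

Yan and Zhang (2022) model this as follows. Applicants restrict a prior to the models consistent with the released examples, and may misreport within radius $r$. A release is *safe* if no move across the true boundary appears to raise the chance of acceptance by more than $\kappa$. Their method, *margin-distancing*, withholds every example within margin $\alpha$ of the boundary, and they ask for the smallest safe $\alpha$. Their positive results concern homogeneous linear models on the sphere. For models with an intercept they give only a negative example, and they leave monotonicity and upper bounds in other settings open.

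We show that the intercept makes a much better method possible. In high dimension, the consistent models agree closely on where the boundary is: they place it near the middle of the withheld band. Margin-distancing centers the band on the true boundary, so it leads applicants to the right answer unless the band is very wide. We instead put the true boundary at an *edge* of the band. Once the band is slightly wider than $2r$, its middle is out of reach of every rejected applicant. Our main lower bound shows that no explanation set, however irregular, can do with an asymptotically smaller margin.

**Our Contributions:**

(1) We propose *one-sided distancing*. On the sphere, its boundary certainty is monotone in $\alpha$ and becomes exponentially small in $d$ just above an explicit threshold $\alpha^*=2r+O(r^2)$ (Theorem 1).

(2) We prove that just below $\alpha^*$, *every* explanation set has boundary certainty at least $1/2-o(1)$ (Theorem 2). Both bounds survive changing the prior density by a factor $e^{o(d)}$.

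(3) We show that margin-distancing can release exponentially fewer examples (Theorem 3). One-sided distancing withholds at most $2+o(1)$ times the least possible amount (Theorem 4).

(4) For any bounded set of candidate examples, we obtain a dimension-free guarantee by also releasing mirror images (Theorem 5). The corresponding guarantee for margin-distancing needs a margin larger by a factor of order $d$ (Proposition 1).

## 2 RELATED WORKS

**Transparency vs Gaming:** The model and the safety criterion are those of Yan and Zhang (2022), which is the closest work. Our Lemma 1 extends their description of the version space. Their Proposition 3 constructs a non-homogeneous class on which margin-distancing leaves certainty at least $1/3$. Its prior is supported on two one-parameter families of lines, whereas ours has a density on all halfspaces. We know of no earlier determination of the optimal margin for the latter class.

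**Strategic ML:** Hardt et al. (2016) choose the classifier in anticipation of gaming. Here the classifier is fixed. Ghalme et al. (2021) study agents who learn it from labeled samples. The idea that truthful partial information can steer a posterior to the organization's advantage appears in Cohen et al. (2024). Their organization announces a subset of the hypothesis class in order to maximize accuracy, and they solve one-dimensional problems with uniform priors. Ours releases only examples and wants to withhold few of them. Hikri and Rosenfeld (2026) consider agents who respond to the worst model in an announced set, and Gaikwad (2026) studies the query cost of extracting a classifier that may abstain.

**High-Dimensional Geometry:** Our proofs use the spherical isoperimetric inequality, a standard cap estimate and Prékopa's theorem. These classical results are stated in Appendix A.

## 3 PROBLEM FORMULATION

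**Gaming:** The feature space is $\mathcal X\subseteq\mathbb R^d$. The hypothesis class consists of the models
$$h_{w,b}(x)=\operatorname{sign}(\langle w,x\rangle-b),\qquad \|w\|=1,$$
with $\operatorname{sign}(0)=+1$. The organization deploys $h^*=h_{w^*,b^*}$ and releases a set $\mathcal E\subseteq\mathcal X$ with its true labels. The *version space* is the set of models that agree with $h^*$ on $\mathcal E$, and the posterior is the prior conditioned on it. We consider only releases whose version space has positive prior mass, so that the posterior is defined.

Let $p(x)$ be the posterior probability that $h(x)=+1$. A *boundary pair* is a pair $x,x'\in\mathcal X$ with $\|x-x'\|<r$ and $h^*(x)\ne h^*(x')$. The *boundary certainty* is
$$\Pi(\mathcal E)=\sup_{\text{boundary pairs }(x,x')}\big(p(x')-p(x)\big),$$
and $\mathcal E$ is *$\kappa$-safe* if $\Pi(\mathcal E)\le\kappa$.

**Priors:** Under the *uniform prior*, $w$ is uniform on the unit sphere and $b$ is independent and uniform on an interval. A prior is *$M$-flat* if its density with respect to the uniform prior lies in $[c,Mc]$ for some $c>0$. The posterior probability of any event is then at most $M$ times its value under the uniform prior.

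**One-sided Distancing:** Let $f^*(x)$ be the signed distance from $x$ to the decision boundary. The *margin* of $\mathcal E$ is the supremum of $|f^*|$ over the withheld points. Margin-distancing and one-sided distancing release, respectively,
$$\mathcal E^{\pm}_\alpha=\{x:|f^*(x)|>\alpha\},\qquad \mathcal E^{+}_\alpha=\{x:f^*(x)<0\ \text{ or }\ f^*(x)>\alpha\}.$$
The second set contains the first.

**Policy Goals:** The organization wants a safe release that withholds as little as possible. We ask:

> What is the smallest margin of a $\kappa$-safe explanation set, when all explanation sets are allowed?

**Simple Example:** Consider thresholds on a line under the uniform prior, with $\alpha\ge r$. Then $\Pi(\mathcal E^\pm_\alpha)=r/(2\alpha)$ and $\Pi(\mathcal E^+_\alpha)=r/\alpha$. Any release of margin $\alpha$ leaves an interval of thresholds of length at most $2\alpha$, so it has $\Pi\ge r/(2\alpha)$. Margin-distancing is therefore optimal on the line. The advantage of withholding on one side appears only in higher dimension.

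## 4 NON-HOMOGENEOUS LINEAR MODELS

In this section $\mathcal X$ is the unit sphere in $\mathbb R^d$, with $d\ge4$ and uniform probability measure $\sigma$. Intercepts range over $(-1,1)$. The *latitude* of $x$ is $\arcsin\langle w^*,x\rangle$. Write $b^*=\sin\lambda$, so that the true boundary is at latitude $\lambda$. We measure margins along the sphere:
$$f^*(x)=\arcsin\langle w^*,x\rangle-\lambda .$$
For $\lambda=0$, the margin parameter of Yan and Zhang is the sine of ours.

Let $\psi=2\arcsin(r/2)$ be the manipulation radius as an angle. We assume throughout that $0\le\lambda\le\pi/6$ and $0<\psi\le\pi/6$. Negative intercepts are handled by exchanging the labels.

We first describe the version space. For a model $h_{w,b}$, let $\phi$ be the angle between $w$ and $w^*$, and put
$$\beta=\arcsin b,\qquad t_-=\beta-\phi,\qquad t_+=\beta+\phi .$$
For the models below, $t_-$ and $t_+$ are the lowest and highest latitudes on the model's boundary.

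**Lemma 1.** *Let $-\pi/2<\ell\le\lambda\le m<\pi/2$. If the withheld points are exactly those with latitude in $[\ell,m]$, then the version space is $\{\ell\le t_-\le t_+\le m\}$.*

The critical margin is $\alpha^*=2\arctan\tau^*$, where
$$\tau^*=\frac{\sin(\lambda+\psi)-\sin\lambda}{\cos\lambda}=\sin\psi-(1-\cos\psi)\tan\lambda .$$
We have $0<\tau^*\le\sin\psi\le 1/2$ and $\alpha^*=2r+O(r^2)$. Nearby margins are denoted by
$$\alpha_\varepsilon=2\arctan\big((1+\varepsilon)\tau^*\big).$$
Note that $\alpha_\varepsilon<\pi/3$ for $\varepsilon\le1/8$.

Our first theorem shows that one-sided distancing is safe just above $\alpha^*$. It also has the monotonicity needed for binary search.

**Theorem 1.**

1. *Under the uniform prior, $\Pi(\mathcal E^+_\alpha)$ is non-increasing in $\alpha\in(0,\pi/3)$.*
2. *Under any $M$-flat prior and for $0<\varepsilon\le1/8$,*
$$\Pi(\mathcal E^+_{\alpha_\varepsilon})\le 3M\,e^{-(d-3)\varepsilon^2/18}.$$

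One might hope to do better by releasing selected points inside the band, so as to push the posterior toward its far edge. The next lemma is the obstacle. Whatever is released, almost every consistent model has a boundary that meets, or nearly meets, the true one.

**Lemma 2.** *Let $\mathcal E$ have margin at most $\alpha<\pi/3$, let $\tau=\tan(\alpha/2)$, and let $0<\delta<\alpha/2$. Under the uniform prior, each of the events $\{t_-\ge\lambda+2\delta\}$ and $\{t_+\le\lambda-2\delta\}$ has posterior probability at most $e^{-(d-3)\delta/\tau}$.*

A boundary that meets the true one and stays within distance $\alpha$ of it is, in most directions, at most about $\alpha/2$ away. This leads to the matching lower bound.

**Theorem 2.** *Let $0<\varepsilon<1$. Under any $M$-flat prior, every explanation set $\mathcal E$ of margin at most $\alpha_{-\varepsilon}$ satisfies*
$$\Pi(\mathcal E)\ge\frac12-2M\,e^{-(d-3)\varepsilon^2/50}.$$

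**Corollary 1.** *Fix $\kappa\in(0,1/2)$, and let $d\to\infty$ with $\ln M=o(d)$. The infimum of the margins of $\kappa$-safe sets is $(1+o(1))\alpha^*$, uniformly in $\lambda$, $\psi$ and the $M$-flat prior. One-sided distancing achieves this value.*

To first order, the optimal margin thus depends neither on $\kappa$ nor on the prior. For a nearly balanced classifier, margin-distancing needs a much larger one.

**Theorem 3.** *Under the uniform prior and for $0<\alpha\le\pi/4$,*
$$\Pi(\mathcal E^\pm_\alpha)\ge1-\frac{3\,(\lambda+3/\sqrt d)\tan\alpha}{\psi}.$$
*In particular, if $\lambda=O(d^{-1/2})$ and $\kappa<1$ is fixed, safety requires $\alpha=\Omega(\min\{1,r\sqrt d\})$.*

Transparency can also be measured by the fraction of examples withheld. One-sided distancing is nearly optimal in this sense too, even against sets of unrestricted margin.

**Theorem 4.** *Let $W=\sigma\{0\le f^*\le\psi\}$. Under any prior, every measurable $\mathcal E$ with $\Pi(\mathcal E)<1$ withholds measure at least $W$. For $0<\varepsilon\le1/8$, the set $\mathcal E^+_{\alpha_\varepsilon}$ withholds at most $2(1+\varepsilon)W$.*

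Table 1 specializes these results to $r=r_0/\sqrt d$ and $b^*=b_0/\sqrt d$, with $r_0>0$ and $b_0\ge0$ fixed. At this scale both classes have constant mass, and a constant fraction of applicants can reach the boundary. For $b_0=0$ and $r_0=0.05$, one-sided distancing releases about 96% of all examples in the limit. No safe set releases more than about 98%, and the fraction released by margin-distancing tends to zero.

| Safe release | Margin | Fraction released |
|---|---|---|
| Margin-distancing | $\Omega(1)$ | $e^{-\Omega(d)}$ |
| One-sided distancing | $(2+o(1))\,r$ | $1-\Phi(b_0+2r_0)+\Phi(b_0)+o(1)$ |
| Any set | at least $(2-o(1))\,r$ | at most $1-\Phi(b_0+r_0)+\Phi(b_0)+o(1)$ |

*Table 1: Uniform prior, fixed $\kappa\in(0,1/2)$, and $d\to\infty$. Here $\Phi$ is the standard normal distribution function.*

## 5 GENERAL FEATURE SPACES

In practice the candidate examples are a finite set of prototypes with no symmetry. We now take $\mathcal X=\mathbb R^d$ with $d\ge2$, any $h^*$, and $f^*(x)=\langle w^*,x\rangle-b^*$. The candidates form an arbitrary bounded set $S$. The prior is uniform, with a range of intercepts that includes every hyperplane separating the released positives from the released negatives. Restricting applicants to a subset of $\mathbb R^d$ can only lower $\Pi$.

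Without symmetry, the posterior need not be centered in the withheld band. We can center it by adding examples. Let
$$S^+_\alpha=S\cap\mathcal E_\alpha^+,\qquad R(x)=x+(\alpha-2f^*(x))\,w^* .$$
The map $R$ is the reflection in the hyperplane $\{f^*=\alpha/2\}$. We release $S^+_\alpha$ and its mirror image, all with their true labels.

**Theorem 5.** *If $\alpha>2r$ and $S^+_\alpha$ is nonempty, then*
$$\Pi\big(S^+_\alpha\cup R(S^+_\alpha)\big)\le\frac{\sqrt{10}\;r}{\alpha-2r}.$$

Hence $\alpha=(2+\sqrt{10}/\kappa)r$ is safe for every dimension and every such $S$. No sampling from the version space and no search over $\alpha$ is needed.

Sometimes the mirror images are redundant. Call $S$ a *cylinder* if it consists of the points with $|f^*|\le2\alpha$ whose projection onto $(w^*)^\perp$ lies in a given nonempty bounded set. Our last result compares the two rules on cylinders, and shows that deleting examples does not suffice in general.

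**Proposition 1.** *Let $\alpha>2r$.*

1. *On every cylinder, $\Pi(S^+_\alpha)\le\sqrt{10}\,r/(\alpha-2r)$.*
2. *On some cylinder, $\Pi(S\cap\mathcal E^\pm_\alpha)\ge1-e^{-dr/(2\alpha)}$.*
3. *Some set $S$ of $4(d-1)$ points, all with $|f^*|>\alpha$, has $\Pi(S)\ge1-e^{-dr/(2\alpha)}$.*

By item 3, a rule that only deletes examples within margin $\alpha$ needs $\alpha=\Omega(dr/\kappa)$ to be $\kappa$-safe on all inputs, for $\kappa\le1/2$.

## 6 CONCLUSION

For linear models with an intercept, the position of the withheld band matters as much as its width. On the sphere, moving the band to one side attains the asymptotically optimal margin and can increase the released fraction exponentially. For general sets of examples, reflection removes the dependence on dimension.

Two gaps remain. Theorem 2 does not determine the optimal margin for $\kappa\ge1/2$. Theorem 4 determines the least withheld measure only up to a factor of two.

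## References

Ball, K. (1997). An elementary introduction to modern convex geometry. In *Flavors of Geometry*, MSRI Publications 31.

Cohen, L., Sharifi-Malvajerdi, S., Stangl, K., Vakilian, A., and Ziani, J. (2024). Bayesian strategic classification. arXiv:2402.08758.

Figiel, T., Lindenstrauss, J., and Milman, V. D. (1977). The dimension of almost spherical sections of convex bodies. *Acta Mathematica*, 139.

Gaikwad, M. (2026). Information design against gaming and learning adversaries. arXiv:2609.31643.

Ghalme, G., Nair, V., Eilat, I., Talgam-Cohen, I., and Rosenfeld, N. (2021). Strategic classification in the dark. In *ICML*.

Hardt, M., Megiddo, N., Papadimitriou, C., and Wootters, M. (2016). Strategic classification. In *ITCS*.

Hikri, I. and Rosenfeld, N. (2026). Ambiguous strategic classification. arXiv:2606.10137.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 34.

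Yan, T. and Zhang, C. (2022). Margin-distancing for safe model explanation. In *AISTATS*. arXiv:2202.11266.

## A Proofs

We use three classical facts.

**Fact 1** (Lévy–Schmidt isoperimetry; see Figiel et al., 1977). *If a nonempty measurable subset of the sphere has the measure of a cap of angular radius $\rho$, then its open $\delta$-neighborhood has at least the measure of a cap of radius $\rho+\delta$.*

**Fact 2** (Ball, 1997, Lemma 2.2). *A coordinate $\xi$ of a uniform unit vector in $\mathbb R^n$ satisfies $\Pr(\xi\ge s)\le e^{-ns^2/2}$ for $0\le s<1$.*

**Fact 3** (Prékopa, 1973). *Marginals of integrable log-concave functions are log-concave.*

We also use the elementary fact that reweighting a distribution on the line by a non-decreasing function increases it stochastically.

### A.1 Section 4 Proofs

Write $w=\cos\phi\,w^*+\sin\phi\,u$, where $u\perp w^*$ is a unit vector. Under the uniform prior, $u$ is uniform and independent of $(\phi,\beta)$, whose density is proportional to $\sin^{d-2}\phi\,\cos\beta$. The positive region of the model is the closed cap with center $w$ and radius $\pi/2-\beta$.

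**Proof of Lemma 1.** The released positives form the open cap with center $w^*$ and radius $\pi/2-m$. It lies in the model's positive cap exactly when $\phi+\pi/2-m\le\pi/2-\beta$, that is, when $t_+\le m$.

The released negatives form the open cap with center $-w^*$ and radius $\pi/2+\ell$. The model's negative region is the open cap with center $-w$ and radius $\pi/2+\beta$. Containment holds exactly when $\phi+\ell\le\beta$, that is, when $t_-\ge\ell$. ∎

For a unit vector $y\perp w^*$, define the meridian
$$x_y(t)=\sin t\,w^*+\cos t\,y,\qquad |t|\le\pi/2,$$
and put $\xi=\langle u,y\rangle$. A model as in Lemma 1 has $\phi<\pi/2$, and
$$\frac{\langle w,x_y(t)\rangle-b}{\cos\phi}=\sin t+\xi\cos t\tan\phi-G,\qquad G:=\frac{\sin\beta}{\cos\phi}. \tag{1}$$

Its positive cap meets the great circle of the meridian in an arc that contains $w^*$ but not $-w^*$. So there is a single crossing latitude $T_y$ such that $h(x_y(t))=+1$ exactly when $t\ge T_y$. For any posterior supported on such models,
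$$p(x_y(t'))-p(x_y(t))=\Pr(t<T_y\le t')\qquad(t<t'). \tag{2}$$
These two points form a boundary pair whenever $t<\lambda\le t'$ and $t'-t<\psi$.

We next show that a typical consistent model is tilted almost as far as the band allows.

**Claim 1.** *In Lemma 1, suppose $\gamma=(m-\ell)/2\in(0,\pi/4]$, and let $z=1-\tan\phi/\tan\gamma$. Under the uniform prior, the posterior satisfies*
$$\mathbb E z\le\frac4{d+1},\qquad \Pr(z\ge\eta)\le2e^{-(d-3)\eta/4}\quad(0<\eta<1).$$

*Proof.* Given $\phi\in[0,\gamma]$, the consistent intercepts form an interval of length
$$\sin(m-\phi)-\sin(\ell+\phi)=2\cos\tfrac{m+\ell}2\,\sin(\gamma-\phi).$$
Thus $\phi$ has density proportional to $\sin^{d-2}\phi\,\sin(\gamma-\phi)$. Changing variables, $q=1-z\in[0,1]$ has density proportional to
$$q^{k-1}(1-q)\left(\frac{q}{1+q^2\tan^2\gamma}\right)^{(d+1)/2},\qquad k=\frac{d-3}2 .$$
The last factor is non-decreasing because $\tan\gamma\le1$. So $q$ stochastically dominates a $\mathrm{Beta}(k,2)$ variable. It follows that $\mathbb Ez\le2/(k+2)$ and
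$$\Pr(z\ge\eta)\le(1-\eta)^k(1+k\eta)\le2e^{-k\eta/2}.\qquad∎$$

**Proof of Theorem 1.** Apply Lemma 1 with $\ell=\lambda$ and $m=\lambda+\alpha$. All true negatives are released, so $p$ vanishes on them. The positive members of boundary pairs are the points with latitude in $[\lambda,\lambda+\psi)$.

Under the uniform prior, $p$ is continuous, depends only on latitude, and is non-decreasing in it. Hence, for any fixed $y$,
$$\Pi(\mathcal E^+_\alpha)=p(x_0),\qquad x_0=x_y(\lambda+\psi).$$
Under an $M$-flat prior, $\Pi$ is at most $M$ times this value. It remains to study $p(x_0)$ under the uniform prior.

*Item 1.* Fix $u$ and project onto the plane with orthonormal basis $(u,w^*)$. A point is labeled positive exactly when its projection lies in the convex hull of the unit-circle arc with polar angles $[t_-,\pi-t_+]$. The indicator of $\{h(x_0)=+1\}$ is therefore non-increasing in both $t_-$ and $t_+$.

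Condition the prior on $\{\lambda\le t_-<t_+<\pi/2\}$. The density of $(t_-,t_+)$ is proportional to $g=\sin^{d-2}\phi\cos\beta$. Since $0\le\beta<\pi/2-\phi$,
$$\frac{\partial^2\ln g}{\partial t_-\,\partial t_+}=\frac{d-2}{4\sin^2\phi}-\frac1{4\cos^2\beta}\ge0 .$$
Increasing $t_+$ thus reweights the conditional law of $t_-$ by a non-decreasing function and extends its support to the right. So this law increases stochastically, and $\Pr(h(x_0)=+1\mid t_+)$ is non-increasing in $t_+$. Its average conditional on $t_+\le\lambda+\alpha$ is $p(x_0)$, which is therefore non-increasing in $\alpha$.

*Item 2.* Every consistent model has $\beta\ge\lambda+\phi$, so $G\ge\sin\lambda+\cos\lambda\tan\phi$. By (1), $h(x_0)=+1$ implies
$$\xi\,\frac{\cos(\lambda+\psi)}{\cos\lambda}\ge1-\frac{\tau^*}{\tan\phi}. \tag{3}$$
Use Claim 1 with $\tan\gamma=(1+\varepsilon)\tau^*$. If $z<\varepsilon/4$, then
$$\tan\phi\ge(1-\varepsilon/4)(1+\varepsilon)\tau^*\ge(1+\varepsilon/2)\tau^*,$$
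and (3) forces $\xi\ge\varepsilon/3$. Claim 1 and Fact 2 now give
$$p(x_0)\le2e^{-(d-3)\varepsilon/16}+e^{-(d-1)\varepsilon^2/18}\le3e^{-(d-3)\varepsilon^2/18}.\qquad∎$$

**Proof of Lemma 2.** Since $\mathcal E\supseteq\mathcal E^\pm_\alpha$, Lemma 1 shows that every consistent model satisfies
$$\lambda-\alpha\le t_-\le t_+\le\lambda+\alpha . \tag{4}$$
Let $V_\beta$ be the set of $w$ for which $h_{w,\sin\beta}$ is consistent with $\mathcal E$, and let
$$D_\beta=\{w\in V_\beta:\beta-\phi\ge\lambda+2\delta\}.$$

We claim that the $\delta$-neighborhood of $D_\beta$ lies in $V_{\beta-\delta}$. Let $w'$ be within angle $\delta$ of some $w\in D_\beta$, and let $\phi'\le\phi+\delta$ be its angle with $w^*$. The positive cap of $(w',\beta-\delta)$ contains that of $(w,\beta)$, so it contains all released positives. Also $(\beta-\delta)-\phi'\ge\lambda$, so this cap lies inside the positive cap of $h^*$ and contains no released negative. This proves the claim.

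Let $C(\rho)=c_d\int_0^\rho\sin^{d-2}s\,ds$ be the measure of a cap of radius $\rho$. On $D_\beta$, (4) gives $2\phi=t_+-t_-\le\alpha-2\delta$. So if $D_\beta$ is nonempty, then $\sigma(D_\beta)=C(\rho)$ for some $\rho\le\alpha/2-\delta$. For $0<s\le\rho$,
$$\ln\frac{\sin(s+\delta)}{\sin s}=\int_s^{s+\delta}\cot s'\,ds'\ge\frac\delta\tau .$$
By the claim and Fact 1,
$$\sigma(V_{\beta-\delta})\ge C(\rho+\delta)\ge c_d\int_0^\rho\sin^{d-2}(s+\delta)\,ds\ge e^{(d-2)\delta/\tau}\sigma(D_\beta). \tag{5}$$
A nonempty $D_\beta$ has $\beta\ge2\delta$, so $\cos(\beta-\delta)\ge\cos\beta$. Integrating (5) yields
$$\int\sigma(D_\beta)\cos\beta\,d\beta\le e^{-(d-2)\delta/\tau}\int\sigma(V_\beta)\cos\beta\,d\beta ,$$
which bounds the first event.

For the second event, let $D'_\beta=\{w\in V_\beta:\beta+\phi\le\lambda-2\delta\}$, and let $w'$ be within $\delta$ of some $w\in D'_\beta$. The positive cap of $(w',\beta+\delta)$ lies inside that of $(w,\beta)$, so it contains no released negative. It contains the positive cap of $h^*$, because $\beta+\delta+\phi'\le\lambda$. Hence $w'\in V_{\beta+\delta}$.

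Again $2\phi\le\alpha-2\delta$ on $D'_\beta$, so (5) holds with $V_{\beta+\delta}$ and $D'_\beta$. If $D'_\beta$ is nonempty, then $\beta+\delta\le\pi/6$, and so $\cos(\beta+\delta)\ge e^{-\delta}\cos\beta\ge e^{-\delta/\tau}\cos\beta$. Integrating gives the bound $e^{-(d-3)\delta/\tau}$. ∎

**Proof of Theorem 2.** Put $\alpha=\alpha_{-\varepsilon}$, so that $\tau=\tan(\alpha/2)=(1-\varepsilon)\tau^*\le1/2$. Let $\delta=\varepsilon\tau/8<\alpha/2$. Call a consistent model *good* if $t_-\le\lambda+2\delta$ and $t_+\ge\lambda-2\delta$. By Lemma 2, the models that are not good have posterior probability at most $2Me^{-(d-3)\varepsilon/8}$.

View $G$ as a function of $(t_-,t_+)\in(-\pi/2,\pi/2)^2$. Its partial derivatives are
$$\frac{\partial G}{\partial t_-}=\frac{\cos t_+}{2\cos^2\phi},\qquad\frac{\partial G}{\partial t_+}=\frac{\cos t_-}{2\cos^2\phi}.$$
They are positive, and at most $1$ when $|\phi|\le\pi/4$. By (4), a good model therefore satisfies
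$$G\le G(\lambda+2\delta,\lambda+\alpha)\le G(\lambda,\lambda+\alpha)+2\delta=\sin\lambda+\tau\cos\lambda+2\delta,$$
$$G\ge G(\lambda-\alpha,\lambda-2\delta)\ge G(\lambda-\alpha,\lambda)-2\delta=\sin\lambda-\tau\cos\lambda-2\delta .$$
It also has $\tan\phi\le\tan\alpha=2\tau/(1-\tau^2)\le8\tau/3$. If in addition $|\xi|\le\varepsilon/5$, then
$$|G-\sin\lambda|+|\xi|\tan\phi\le\tau\cos\lambda+\Big(\frac14+\frac8{15}\Big)\varepsilon\tau<(1+\varepsilon)\tau\cos\lambda\le\tau^*\cos\lambda, \tag{6}$$
where we used $\cos\lambda\ge\sqrt3/2$. On the other hand,
$$\sin(\lambda+\psi)=\sin\lambda+\tau^*\cos\lambda,$$
$$\sin(\lambda-\psi)=2\sin\lambda\cos\psi-\sin(\lambda+\psi)\le\sin\lambda-\tau^*\cos\lambda .$$
By (6), expression (1) is strictly positive at $t=\lambda+\psi$ and strictly negative at $t=\lambda-\psi$. Thus $|T_y-\lambda|<\psi$.

Now draw $y$ uniformly, independently of the model. By Fact 2, $\Pr(|\xi|>\varepsilon/5)\le2e^{-(d-1)\varepsilon^2/50}$. Averaging over $y$, some fixed $y$ has
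$$\Pr(|T_y-\lambda|<\psi)\ge1-4Me^{-(d-3)\varepsilon^2/50}.$$

For small $\eta>0$, the latitude pairs $(\lambda-\psi+\eta,\ \lambda)$ and $(\lambda-\eta,\ \lambda+\psi-2\eta)$ give two boundary pairs on this meridian. By (2),
$$2\,\Pi(\mathcal E)\ge\Pr(\lambda-\psi+\eta<T_y\le\lambda+\psi-2\eta).$$
Letting $\eta\to0$ completes the proof. ∎

**Proof of Corollary 1.** Choose $\varepsilon\to0$ with $d\varepsilon^2/(1+\ln M)\to\infty$. For large $d$, Theorem 1 shows that $\mathcal E^+_{\alpha_\varepsilon}$ is $\kappa$-safe, and Theorem 2 shows that no set of margin at most $\alpha_{-\varepsilon}$ is. Concavity of $\arctan$ gives $\alpha_\varepsilon\le(1+\varepsilon)\alpha^*$ and $\alpha_{-\varepsilon}\ge(1-\varepsilon)\alpha^*$. ∎

**Proof of Theorem 3.** Use Lemma 1 and Claim 1 with $\ell=\lambda-\alpha$, $m=\lambda+\alpha$ and $\gamma=\alpha$. Given $\phi$, the intercept lies between the two numbers
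$$\sin\lambda\cos(\alpha-\phi)\pm\cos\lambda\sin(\alpha-\phi).$$
The ratio $\cos(\alpha-\phi)/\cos\phi$ lies in $[\cos\alpha,1/\cos\alpha]$, so it is within $\tan\alpha$ of $1$. Also $\sin(\alpha-\phi)/\cos\phi=z\sin\alpha$. Therefore $|G-\sin\lambda|\le(\lambda+z)\tan\alpha$.

Fix $y$ and set $Z=|G-\sin\lambda|+|\xi|\tan\phi$. Since $\mathbb E\xi^2=1/(d-1)$,
$$\mathbb EZ\le\Big(\lambda+\frac4{d+1}+\frac1{\sqrt{d-1}}\Big)\tan\alpha\le\Big(\lambda+\frac3{\sqrt d}\Big)\tan\alpha .$$
The latitudes $\lambda\pm0.49\psi$ give a boundary pair. Both lie in $[-\pi/4,\pi/4]$, so their sines differ from $\sin\lambda$ by more than $\psi/3$. By (1), $T_y$ lies between them whenever $Z<\psi/3$. Equation (2) and Markov's inequality give $\Pi\ge1-3\,\mathbb EZ/\psi$. ∎

**Proof of Theorem 4.** Let $A$ and $B$ be the released positives and negatives. Releasing both members of a boundary pair gives $\Pi=1$. So $B$ misses the open $\psi$-neighborhood of $A$.

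Choose $t\in[\lambda,\pi/2]$ such that $\sigma(A)$ is the measure of the cap above latitude $t$. If $t\ge\lambda+\psi$, the withheld positives alone have measure at least $W$. Otherwise, Fact 1 shows that the withheld measure is at least that of the latitude band $[t-\psi,t]$. The center of this band has absolute value at most $\lambda+\psi/2$. Latitude has an even, unimodal density, proportional to $\cos^{d-2}$, so the band has measure at least $W$.

The last assertion holds because this density is non-increasing above $\lambda$ and $\alpha_\varepsilon\le2(1+\varepsilon)\psi$. ∎

For Table 1, note that $\sqrt d$ times the latitude of a uniform point converges in distribution to a standard normal. The last two rows then follow from Corollary 1 and Theorem 4. The first row follows from Theorem 3 and Fact 2.

### A.2 Section 5 Proofs

**Lemma 3.** *Let $(A,B)$ have an even log-concave density $g$ on $\mathbb R^2$. For $a>0$,*
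$$\int g(a,z)\,dz\le\frac1{2a},\qquad\int|z|\,g(a,z)\,dz\le\frac{3\,\mathbb E|B|}{2a}.$$

*Proof.* An even log-concave function is non-increasing along rays from the origin. Applied to the density of $A$, which is log-concave by Fact 3, this gives the first bound.

Let $I(a)$ be the second integral. For $0<\theta\le1$,
$$I(\theta a)=\theta^2\int|z|\,g(\theta a,\theta z)\,dz\ge\theta^2I(a).$$
Hence $\mathbb E|B|\ge2a\int_0^1I(\theta a)\,d\theta\ge\frac{2a}3I(a)$. ∎

**Proof of Theorem 5.** Use coordinates $x=(t,y)$, where $t=f^*(x)-\alpha/2$ and $y\in\mathbb R^{d-1}$ is the projection onto $(w^*)^\perp$. The released set is invariant under $t\mapsto-t$. Each of its points has $|t|>\alpha/2$ and label $\operatorname{sign}(t)$.

*The posterior.* A consistent model separates a mirrored pair, so $\langle w,w^*\rangle>0$. It can therefore be written as $\operatorname{sign}(t-c-\langle v,y\rangle)$. In these parameters the sphere contributes the Jacobian $(1+\|v\|^2)^{-d/2}$, and the intercept contributes $(1+\|v\|^2)^{-1/2}$. The posterior density of $(v,c)$ is thus proportional, almost everywhere, to
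$$(1+\|v\|^2)^{-(d+1)/2}\,\mathbf 1_K(v,c), \tag{7}$$
where
$$K=\{(v,c):|c+\langle v,y\rangle|\le|t|\ \text{ for all }(t,y)\in S^+_\alpha\}.$$
The set $K$ is convex and symmetric about the origin. It contains a neighborhood of the origin because $S$ is bounded.

Introduce a variable $s>0$ so that $(s,v,c)$ has density proportional to
$$s^d\,e^{-s^2(1+\|v\|^2)/2}\,\mathbf 1_K(v,c).$$
Integrating out $s$ recovers (7). Conditionally on $s$, the density of $(v,c)$ is even and log-concave.

*The slope.* We show that for every unit vector $e\in\mathbb R^{d-1}$,
$$\mathbb E|\langle v,e\rangle|\le1 . \tag{8}$$
Given $s$, Fact 3 shows that the density of $\langle v,e\rangle$ is the $N(0,s^{-2})$ density times an even log-concave function. That function is non-increasing in absolute value, so
$$\mathbb E\big[\,|\langle v,e\rangle|\ \big|\ s\big]\le\sqrt{2/\pi}\,/s .$$
Let $L(v)$ be the length of $\{c:(v,c)\in K\}$. This function is bounded, even and log-concave. The density of $s$ is proportional to
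$$s\,e^{-s^2/2}\int_{\mathbb R^{d-1}} e^{-\|\zeta\|^2/2}L(\zeta/s)\,d\zeta ,$$
and the integral is non-decreasing in $s$. So $s$ stochastically dominates the law with density $se^{-s^2/2}$, and $\mathbb E[1/s]\le\sqrt{\pi/2}$. This proves (8).

*A boundary pair.* Let $x=(t,y)$ and $x'=(t',y')$ be a boundary pair. Both points have $|f^*|<r$, so $a=-t$ and $a'=-t'$ exceed $\alpha/2-r$. Put
$$A=-c-\langle v,y\rangle,\qquad B=-\langle v,y'-y\rangle .$$
Then $h(x)\ne h(x')$ only if $A$ lies between $a$ and $a'-B$.

Condition on $s$, and suppose first that $y\ne y'$. By Fact 3, $(A,B)$ has an even log-concave density $g$. For $\theta\in[0,1]$, the pair $(A+\theta B,B)$ has the even log-concave density $g_\theta(q,z)=g(q-\theta z,z)$. Parametrizing the interval between $a$ and $a'-z$ by $\theta$, and applying Lemma 3 to each $g_\theta$, we get
$$\begin{aligned}\Pr(h(x)\ne h(x')\mid s)&\le\int_0^1\!\!\int|a'-a-z|\;g_\theta\big(a+\theta(a'-a),z\big)\,dz\,d\theta\\&\le\frac{|t-t'|+3\,\mathbb E[\,|B|\mid s\,]}{\alpha-2r}.\end{aligned}$$
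If $y=y'$, then $B=0$ and the same bound holds, because the even log-concave density of $A$ is at most $1/(\alpha-2r)$ between $a$ and $a'$.

Averaging over $s$ and using (8) and Cauchy–Schwarz,
$$p(x')-p(x)\le\Pr(h(x)\ne h(x'))\le\frac{|t-t'|+3\|y-y'\|}{\alpha-2r}\le\frac{\sqrt{10}\,r}{\alpha-2r}.\qquad∎$$

**Proof of Proposition 1.** *Item 1.* Let $Y$ be the base of the cylinder. In the coordinates above, the version spaces of $S^+_\alpha$ and of $S^+_\alpha\cup R(S^+_\alpha)$ both agree, up to a null set, with
$$\{(v,c):|c+\langle v,y\rangle|\le\alpha/2\ \text{ for all }y\in Y\}.$$
So Theorem 5 applies.

*Item 2.* Now take $t=f^*(x)$, and let $Y$ be the convex hull of $\pm De_1,\dots,\pm De_{d-1}$. Up to a null set, margin-distancing leaves the version space $\{|c|+D\|v\|_\infty\le\alpha\}$. For $0<\rho<r/2$, the points $(-\rho,0)$ and $(\rho,0)$ form a boundary pair with gain $\Pr(|c|\le\rho)$.

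As $D\to\infty$, the prior weight $(1+\|v\|^2)^{-(d+1)/2}$ tends to $1$ uniformly on the version space. The slice at $c$ has volume proportional to $(\alpha-|c|)^{d-1}$, so the gain tends to $1-(1-\rho/\alpha)^d$. Since $(1-r/(2\alpha))^d<e^{-dr/(2\alpha)}$, it suffices to take $\rho$ close to $r/2$ and $D$ large.

*Item 3.* Take the points $(\pm\alpha',\pm De_i)$ with $\alpha'>\alpha$. Their version space is that of item 2 with $\alpha'$ in place of $\alpha$. The strict inequality above persists for $\alpha'$ close to $\alpha$. ∎

## B Additional Modeling Discussion

As in Yan and Zhang (2022), applicants condition on the released labels and draw no inference from which examples were selected. On the sphere, an applicant who knew the selection rule and saw the entire release could recover $h^*$ under either form of distancing. Our guarantees do not cover such applicants.

Every released label is true, but one-sided distancing leads applicants to overestimate how demanding the model is. Some who would already be accepted may therefore misreport needlessly. Safety ensures that misreports do not change predictions, and it does not account for this wasted effort.

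Finally, applicants must be uncertain about the intercept, although its true value may be zero. If they know that the model is homogeneous, releasing the whole negative hemisphere identifies $w^*$.
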